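# The Price of Truthful Feedback in Sanctioning Reputation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction can make buyers report truthfully about a strategic seller only if their experiences are correlated. We ask how much efficiency a sanctioning reputation mechanism must give up so that the seller supplies this correlation. We study batches of $n$ buyers with binary effort and binary signals, and mechanisms that use only the buyers' reports. Sanctions and non-negative payments may be arbitrarily large, but the expected payment per buyer is limited by a sufficiently large constant. If feedback is honest for free, the optimal loss per batch is a known constant. We show that with paid feedback it converges to a strictly larger constant, determined by the Chernoff point of the two signal distributions. If complaints must never help the seller, the loss has order $\sqrt{\log n/\log\log n}$. If the sanction must also depend only on the number of complaints, the order is $\log n$. If the payments must be anonymous as well, it is $\sqrt{n/\log n}$. We determine the leading constant in all four cases. A cooperative commitment type is never needed, and in one case its presence increases the strategic seller's loss.

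## 1 INTRODUCTION

A reputation mechanism at an auction site has two jobs. It has to deter the seller from cheating, and it has to get the buyers to say what happened. Each job has a well-known solution. For the first, one withholds the ratings of $n$ transactions and punishes the seller only if all of them are negative. The expected punishment of a cooperating seller then does not grow with $n$. This *unanimity rule* goes back to Abreu, Milgrom and Pearce (1991) and is optimal in the contracting model of Fuchs (2007). Dellarocas (2006) brought such batching to reputation mechanisms. For the second job, one pays each buyer according to how her report relates to those of her peers (Miller, Resnick and Zeckhauser 2005), choosing the payments so as to keep the budget small (Jurca and Faltings 2006; 2009).

Witkowski (2010) proposed to join the two solutions by plugging a peer prediction scheme into a given sanctioning mechanism. He observed that a seller who treats his buyers independently leaves them nothing to predict, and he restored correlation with a cooperative commitment type. Since the sanctioning mechanism is given, that work does not ask which sanctions admit an affordable plug-in.

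In this paper, we answer that question for large batches. The seller can correlate the buyers' experiences himself, by randomizing over whom he cheats. For payments to be affordable, however, he must sometimes cheat many buyers at once, and so he must be *willing* to. The unanimity rule is efficient precisely because it punishes such behavior enormously. The two jobs are therefore in conflict, and we compute what the conflict costs.

Let $p<q$ be the probabilities of a low signal after cooperation and after cheating. Cheating a buyer saves the seller $c$ and reduces total surplus by $w$. A sanction is *monotone* if an additional complaint never lowers it, and *score-based* if it depends only on the number of complaints. A mechanism is *anonymous* if neither sanctions nor payments use the buyers' identities. Write

$$L=\frac qp,\qquad H=\frac{1-q}{1-p},\qquad \theta^*=\frac{\log(1/H)}{\log(L/H)},\qquad z(k)=\frac1{q-p}\sqrt{\frac{p(1-p)k}{\log k}}.$$

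Here $\theta^*\in(p,q)$ is the frequency of complaints at which "everyone was cheated" and "no one was cheated" are equally likely explanations. Let $\mu<1$ be the prior probability of the commitment type, and put $L_\mu=L/H$ if $\mu=0$ and $L_\mu=L$ if $\mu>0$.

If honesty is free, the optimal loss per large batch is $cp/(q-p)$ in every class below. Now let honesty be paid for, with an expected budget per buyer that lies between an explicit constant and $n^{o(1)}$. We prove that the optimal loss with a strategic seller is $1+o(1)$ times the following.

| Class of mechanisms | Optimal loss per batch |
|---|---|
| all, or all anonymous ones | $\dfrac{cp}{q-p}\cdot\dfrac{1-p}{\theta^*-p}$ |
| monotone sanction | $w\log(1+c/w)\cdot z(\log n/\log L)$ |
| monotone, score-based sanction | $w\log n/\log L_\mu$ |
| monotone and anonymous | $c\,z(n)$ |

Anonymity alone thus costs nothing in the limit, and monotonicity alone costs little, while the two together cost almost $\sqrt n$ per batch. The results place no cap on realized sanctions or payments, and they concern the best truthful equilibrium.

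The idea that occasional shirking keeps a monitor honest is not ours. It appears in Strausz (1997) and is developed by Rahman (2012), whose mediator secretly instructs the worker to shirk and then checks the monitor's report. Our mechanisms have no such channel, so the shirking must be both voluntary and recognizable from the other reports. Jurca and Faltings (2007) let the seller confess, and Witkowski, Seuken and Parkes (2011) replace reputation by an escrow. Azrieli (2021) finds least-cost contracts for experts who monitor each other about an exogenous state. Sugaya and Wolitzky (2025) study square-root rates and tail tests in repeated games whose signals need not be elicited. Monotonicity is a classical restriction on contracts (Innes 1990). To our knowledge, none of the entries in the table was known.

## 2 THE MODEL

We use the Feedback Game of Witkowski (2010) with two effort levels and $n\ge2$ buyers. All parameters other than $n$ and the budget are fixed, and logarithms are natural.

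### 2.1 PROCEDURE

The seller privately chooses the set $S\subseteq[n]$ of buyers whom he cheats. He learns nothing during the batch, so this is a single move. Buyer $i$ then privately receives a signal $y_i$, where $1$ stands for low and $0$ for high. Given $S$, the signals are independent, with

$$\Pr(y_i=1\mid S)=\begin{cases}q& i\in S,\\ p& i\notin S,\end{cases}\qquad 0<p<q<1 .$$

We denote their law by $P_S$. For a set of buyers $T$ we let $X_T=\sum_{i\in T}y_i$, and $X=X_{[n]}$. The buyers report without seeing each other's reports. The mechanism receives no other information and sends no private messages.

### 2.2 SELLER BEHAVIOR

With probability $\mu\in[0,1)$ the seller is a commitment type who chooses $S=\emptyset$. Otherwise he is strategic and draws $S$ from a mixed strategy $\sigma$. Probabilities without a subscript refer to the resulting overall law $\pi=\mu\delta_\emptyset+(1-\mu)\sigma$. Each cheat saves the seller $c>0$ and lowers the buyer's expected value by $c+w$, where $w>0$. Prices are fixed before he moves.

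A *sanction* is a function $\varphi:\{0,1\}^n\to[0,\infty)$ of the reports. It measures the future surplus that the seller forfeits. With honest reports, his expected sanction is $\Phi(S)=E_{P_S}\varphi$, and $S$ is a *best response* if it minimizes $\Phi(S)-c|S|$. For a score-based sanction we write $\Phi(j)$ for the value at $|S|=j$. The *loss* is the expected surplus destroyed when the seller is strategic:

$$W=E_\sigma\big[\Phi(S)+w|S|\big].$$

For $\mu=0$, this is a reduced form of a stationary repeated game. Suppose that prices equal expected values and that a cooperative trade yields surplus $g_0>W/n$. With discount factor $\delta$ between batches, put $V=(ng_0-W)/(1-\delta)$, and exclude the seller forever with probability $\varphi(y)/(\delta V)$. For $\delta$ close to 1 this is a probability. The seller's value is then $V$, and his one-shot deviations are those described above.

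## 3 MECHANISM FRAMEWORK

### 3.1 SOLUTION CONCEPT

Buyer $i$ is paid $\tau_i(y)\ge0$. Let $\Delta>0$ exceed her external benefit from lying, and let $C\ge 0$ exceed her cost of reporting.

**Definition 1** (Truthful design). A triple $(\varphi,\tau,\sigma)$ is a *truthful design with budget $B$* if every set in the support of $\sigma$ is a best response, if

$$E[\tau_i(v,y_{-i})-\tau_i(1-v,y_{-i})\mid y_i=v]\ge\Delta,\qquad E[\tau_i(v,y_{-i})\mid y_i=v]\ge C \tag{1}$$

for all $i$ and $v\in\{0,1\}$, and if $\frac1n\sum_iE\,\tau_i(y)\le B$.

Conditions (1) are the honesty and participation constraints of Witkowski's LP 1. Every signal has positive probability, so a truthful design is a perfect Bayesian equilibrium.

A design is *anonymous* if $\varphi$ is score-based and all buyers are paid by the same function of their own report and the number of other complaints. We write $W_{\rm all}$, $W_{\rm an}$, $W_{\rm mon}$, $W_{\rm sc}$ and $W_{\rm ma}$ for the infimum of the loss over truthful designs with budget $B$ that are, respectively, unrestricted, anonymous, monotone, monotone with a score-based sanction, and monotone and anonymous. We set

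$$B_0=C+\frac{6\Delta}{q-p},\qquad Z_1=\frac{c}{L-1}=\frac{cp}{q-p},\qquad \kappa=\frac{c}{L-H}=(1-p)Z_1 .$$

### 3.2 BELIEF COMPUTATIONS

Let $\lambda(1)=L$, $\lambda(0)=H$ and $\Lambda_T=\prod_{i\in T}\lambda(y_i)$. For disjoint $S$ and $T$ we have $P_{S\cup T}=\Lambda_TP_S$. In particular,

$$\Phi(S\cup T)\le L^{|T|}\Phi(S). \tag{2}$$

The posterior probability that buyer $i$ was cheated, given the other signals, is

$$\beta_i(y_{-i})=\frac{\sum_{S\ni i}\pi(S)\Lambda_{S\setminus i}}{\sum_S\pi(S)\Lambda_{S\setminus i}}. \tag{3}$$

The budget is governed by how far this posterior can move. Let $\beta_i^*=\max\beta_i$, $\nu=\min\{p,1-q\}$ and $c_0=2\Delta\nu^3$.

**Lemma 1.** *(a) Every truthful design with budget $B$ satisfies $\sum_i\beta_i^*\ge c_0n/B$.*

*(b) Suppose that an event $\mathcal E$ determined by $y_{-i}$ satisfies $|\Pr(i\in S\mid\mathcal E)-\Pr(i\in S)|\ge\eta>0$. Then there are payments to buyer $i$, depending only on her report and on whether $\mathcal E$ occurs, that satisfy (1) and have expectation at most $C+2\Delta/((q-p)\eta)$.*

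*Proof.* (a) Let $g=\Pr(y_i=1\mid y_{-i})=p+(q-p)\beta_i$ and $\bar g=Eg$, and write $\tau^v=\tau_i(v,y_{-i})$. Adding the two honesty constraints gives

$$2\Delta\le\frac{E[(\tau^1-\tau^0)(g-\bar g)]}{\bar g(1-\bar g)}\le\frac{\beta_i^*\,E[\tau^1+\tau^0]}{\nu^2}. \tag{4}$$

The expected payment $B_i=E[g\tau^1+(1-g)\tau^0]$ is at least $\nu E[\tau^1+\tau^0]$. Hence $\beta_i^*\ge c_0/B_i$. By convexity, $\sum_i1/B_i\ge n/B$.

(b) For one of the two signals $v$, the numbers $g'=\Pr(y_i=v\mid\mathcal E)$ and $g''=\Pr(y_i=v)$ satisfy $g'-g''\ge(q-p)\eta$. By Bayes' law, $\rho=\Pr(\mathcal E\mid y_i=1-v)/\Pr(\mathcal E\mid y_i=v)$ satisfies

$$1-\rho=\frac{g'-g''}{g'(1-g'')}\ge(q-p)\eta.$$

Let $u=C+2\Delta/((q-p)\eta)$. Pay $u\mathbf 1_{\mathcal E}/\Pr(\mathcal E\mid y_i=v)$ for the report $v$, and the flat amount $u-\Delta$ for the other report. With signal $v$, honesty earns $u$ and lying earns $u-\Delta$. With the other signal, honesty earns $u-\Delta\ge C$ and lying earns $\rho u\le u-2\Delta$. □

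Thus budget $B_0$ suffices whenever every buyer has such an event with $\eta=1/3$. The next lemma shows that a small budget forces the seller to cheat many buyers at once on some occasions. From now on, $\bar k$ denotes the largest size of a set in the support of $\sigma$, and $m=E_\sigma|S|\le W/w$.

**Lemma 2.** *Every truthful design with budget $B$ satisfies*

$$m L^{\bar k}\ge c_0\,\frac nB\,\max\{\mu,H^m\}. \tag{5}$$

*If it is anonymous, then also $\bar k\ge c_0Hn/B$.*

*Proof.* The numerator of (3) is at most $L^{\bar k}\Pr_\sigma(i\in S)$. By Jensen's inequality, the denominator is at least $\mu+(1-\mu)H^m\ge\max\{\mu,H^m\}$. Summing over $i$ and applying Lemma 1(a) gives (5).

In an anonymous design we may average $\sigma$ over all permutations of the buyers. This preserves (1), which is linear in $\pi$ after multiplication by $\Pr(y_i=v)$. It also preserves $\bar k$ and the budget. Now fix $y_{-i}$ and $j\ne i$. Exchanging $i$ and $j$ maps the sets that contain $i$ injectively to sets that contain $j$, and multiplies their posterior weight by $1$ or by $\lambda(y_j)\ge H$. Hence $\Pr(j\in S\mid y_{-i})\ge H\beta_i$ for every $j$. Summing over $j$ gives $\beta_i^*\le\bar k/(Hn)$, and Lemma 1(a) finishes the proof. □

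## 4 THE PRICE OF TRUTHFUL FEEDBACK

In each asymptotic lower bound below, we consider a sequence of truthful designs and pass to subsequences as needed. We may assume that their loss is at most a constant multiple of the claimed value.

### 4.1 THE UNANIMITY RULE

We first recall the benchmark in which honesty is free. A best response $S\neq[n]$ satisfies $\Phi(S)+c\le\Phi(S\cup\{i\})\le L\Phi(S)$ for $i\notin S$, so

$$\Phi(S)\ge Z_1. \tag{6}$$

The loss is therefore at least $Z_1$ once $wn\ge Z_1$. The unanimity rule $\varphi=Z_1p^{-n}\mathbf 1\{X=n\}$ attains this bound. It has $\Phi(j)=Z_1L^j$, so its best responses are exactly the sets of size 0 and 1. It does admit a plug-in.

**Proposition 3.** *For all $n\ge2$, $\mu\in[0,1)$ and $\eta\in(0,1]$, the unanimity rule is part of an anonymous truthful design with loss $Z_1+(c+w)\eta$ and budget $O(n/\eta^2)$. Every truthful design that uses this rule needs budget $\Omega(n)$.*

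*Proof.* Let the strategic seller cheat one uniformly chosen buyer with probability $\eta$, and no one otherwise. Put $\eta'=(1-\mu)\eta$, and let $\mathcal E$ be the event that all buyers other than $i$ have high signals. By (3),

$$\Pr(i\in S\mid\mathcal E)=\frac{\eta'/n}{1-\eta'(1-H)(n-1)/n}\ge\Pr(i\in S)+\frac{\eta'^2(1-H)}{2n}.$$

Now apply Lemma 1(b). The last claim is (5) with $m\le\bar k\le1$. □

The case $n=2$, $\mu=0$ shows that the impossibility result of Witkowski (2010, Proposition 4) rests on his Equation 23, which treats the two efforts as independent given the seller's type. Here they are negatively correlated, and the lone complainer is rewarded. Proposition 3 also shows that all five optimal losses tend to $Z_1$ if $B/n\to\infty$. We now turn to smaller budgets.

### 4.2 UNRESTRICTED SANCTIONS

We need one lemma, which says that the expectation of a score-based sanction is nearly log-convex.

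**Lemma 4.** *Let $\varphi\not\equiv0$ be score-based, and let $\rho_j=\Phi(j+1)/\Phi(j)$. For $j\le n-2$,*

$$\rho_j\rho_{j+1}\ge\rho_j^2-\frac{L^2}{n-j-1}.$$

*Proof.* Fix $S$ with $|S|=j$, and let $Q=\varphi P_S/\Phi(j)$. Under $Q$, the $n-j$ variables $\lambda(y_i)$ with $i\notin S$ are exchangeable. They have mean $\rho_j$ and variance at most $L^2$, and the product of two of them has mean $\rho_j\rho_{j+1}$. Their sum has non-negative variance, so their pairwise covariance is at least $-L^2/(n-j-1)$. □

**Proposition 5.** *If $B_0\le B=o(n)$, then $W_{\rm all}$ and $W_{\rm an}$ both converge to*

$$\frac{\kappa}{\theta^*-p}=Z_1\,\frac{1-p}{\theta^*-p}.$$

*Proof.* Let $\ell(\theta)=\theta\log L+(1-\theta)\log H$. This function is increasing and vanishes at $\theta^*$. If $y_i=1$ has probability $\theta$, then $E\lambda(y_i)=1+(\theta-p)(L-H)$.

*Lower bound.* Since $W$ is bounded, so is $m$, and (5) gives $\bar k\to\infty$. Choose $S_0$ in the support of $\sigma$ with $\Phi(S_0)+w|S_0|\le W$, and write $Z=\Phi(S_0)$ and $s=|S_0|$. Choose $S_1$ in the support with size $\bar k$, and let $T=S_1\setminus S_0$. Then $s$ is bounded, $|T|\to\infty$, and $Z\ge Z_1$ by (6).

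Let $Q=\varphi P_{S_0}/Z$. Cheating an additional buyer $i\in T$ is unprofitable, so $ZE_Q\lambda(y_i)\ge Z+c$. Equivalently, $Q(y_i=1)\ge\theta:=p+\kappa/Z$. By Jensen's inequality, (2) and the optimality of $S_1$,

$$e^{|T|\ell(\theta)}\le E_Q\Lambda_T=\frac{\Phi(S_0\cup S_1)}{Z}\le\frac{L^s\Phi(S_1)}{Z}\le L^s\Big(1+\frac{c|T|}{Z_1}\Big).$$

Hence $\theta\le\theta^*+o(1)$, and so $W\ge Z\ge\kappa/(\theta^*-p)-o(1)$.

*Upper bound.* Fix $\theta\in(p,\theta^*)$ and $0<\gamma<(\theta-p)(L-H)$. Let $x=\lceil\theta n\rceil$, and let $F(j)$ be the expectation of $\mathbf 1\{X=x\}/P_\emptyset(X=x)$ when $j$ buyers are cheated. Then

$$F(0)=1,\qquad F(1)=1+(x/n-p)(L-H),\qquad F(n)=e^{n\ell(x/n)}\to0.$$

By Lemma 4, the ratio $F(j+1)/F(j)$ falls by at most $L^2/(n-j-1)$ per step as long as it is at least 1. So there is a fixed $\varepsilon\in(0,1)$ such that, for large $n$, we have $F(j)\ge(1+\gamma)^j\ge1+\gamma j$ for all $j\le\varepsilon n$.

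Let $x'=(p+\varepsilon(q-p)/2)n$, and let $\alpha_j$ be the probability of $X\ge x'$ under $j$ cheats. By Hoeffding's inequality, $\alpha_0$ is exponentially small, and so is $1-\alpha_j$ for $j>\varepsilon n$. Put $Z=c/\gamma$ and

$$\varphi=Z\,\frac{\mathbf 1\{X=x\}}{P_\emptyset(X=x)}+A\,\mathbf 1\{X\ge x'\},\qquad A=\frac{cn+Z-ZF(n)}{\alpha_n-\alpha_0}=O(n).$$

Then $\Phi(0)=Z+o(1)$ and $\Phi(n)=\Phi(0)+cn$. For $j\le\varepsilon n$ we have $\Phi(j)\ge Z(1+\gamma j)+A\alpha_0=\Phi(0)+cj$. For $\varepsilon n<j<n$ we have $\Phi(j)\ge A-o(1)\ge\Phi(n)-o(1)\ge\Phi(0)+cj$. Thus $\emptyset$ and $[n]$ are best responses.

Let $\sigma$ choose $[n]$ with probability $n^{-2}$ and $\emptyset$ otherwise. The loss is $Z+o(1)$. The event that all other buyers complain multiplies the odds that $i$ was cheated by $L^{n-1}$, and so moves the probability from $o(1)$ to $1-o(1)$. Lemma 1(b) yields anonymous payments with budget $B_0$. Finally, let $\gamma\to(\theta-p)(L-H)$ and $\theta\to\theta^*$. □

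For $p=0.1$ and $q=0.9$, paying for honesty multiplies the loss by $2.25$. The sanction that achieves this is not monotone: it is harshest at an intermediate number of complaints. A seller facing it might want to provoke additional complaints, which motivates the remaining sections.

### 4.3 SANCTIONS OF MODERATE SIZE

Suppose that a monotone sanction leaves the seller willing to cheat $k$ buyers more than he usually does. Then its expectation along the way is only $O(k)$. We prove two matching lemmas on how steeply such a sanction can rise.

**Lemma 6.** *Consider a sequence of sanctions and disjoint sets $R,T$ with $|T|=k\to\infty$, and write $z=z(k)$. Let $G(x)$ be the expected sanction when the seller cheats all of $R$ and each member of $T$ independently with probability $x/k$. Suppose that $G(0)\le Z=O(z)$ and that $G(x)=O(k)$ uniformly for $x\le2z\log k$. Then, for each fixed $t>0$,*

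$$G(tz)\le e^tZ+o(z).$$

*Proof.* Let $M(\xi)=1-p+pe^\xi$ and $u=\sqrt{\log k/(kp(1-p))}$. Tilting the signals in $T$ by $e^{\xi y_i}$ raises their mean to $pe^\xi/M(\xi)$. For $0<\xi\le u$, this corresponds to

$$x(\xi)=\frac{k}{q-p}\Big(\frac{pe^\xi}{M(\xi)}-p\Big)=(1+o(1))\,\frac\xi u\,z\log k$$

expected cheats. Therefore

$$\Gamma(\xi):=E_{P_R}\big[\varphi\,e^{\xi(X_T-pk)}\big]=G(x(\xi))\,\big(M(\xi)e^{-p\xi}\big)^k.$$

The last factor is at least 1, and it equals $k^{1/2+o(1)}$ at $\xi=u$. So $\Gamma(u)\le k^{3/2+o(1)}$. Also $\Gamma(0)\le\bar Z:=\max\{Z,z/\log k\}=k^{1/2+o(1)}$. Choose $\xi$ with $x(\xi)=tz$, so that $\xi/u=(t+o(1))/\log k$. Hölder's inequality gives

$$G(tz)\le\Gamma(\xi)\le\bar Z\,\big(\Gamma(u)/\bar Z\big)^{\xi/u}\le\bar Z\,e^{t+o(1)}.\qquad\square$$

**Lemma 7.** *Fix $a>0$ and $d>a^2/2$. Let $\gamma=a/z(k)$ and $k^d\le K\le k^{O(1)}$. For large $k$ there is a positive non-decreasing function $f$ of the number of complaints among $k$ buyers whose expectation $F(j)$ under $j$ cheats satisfies:*

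1. *$F(0)=1$ and $F(k)=K$;*
2. *$F(j)\ge\min\{e^{\gamma j},\log^3k\}$ for all $j$;*
3. *$F(j)\ge K-1/k$ for $j\ge\sqrt k\log k$;*
4. *if $K\ge1+\gamma k$, then $F(j)\ge1+\gamma j$ for all $j$.*

*Proof.* We truncate a likelihood ratio. Choose $a'>a$ with $a'^2/2<d$. Put $u=a'\sqrt{\log k/(kp(1-p))}$, $M_r=1-r+re^u$ and $h(X)=e^{uX}/M_p^k$. Then

$$\log h(X)=u(X-pk)-(a'^2/2+o(1))\log k. \tag{7}$$

Under $j$ cheats, $h$ has expectation $\rho^j$, where

$$\rho=M_q/M_p=1+(q-p)(e^u-1)/M_p=1+(1+o(1))(a'/a)\gamma.$$

For $K'\in[K/2,2K]$, let $\tilde f=\min\{h,K'\}$, and let $\tilde F(j)\le\rho^j$ be its expectation. All estimates below are uniform in $K'$.

Let $j\le j_1:=\lceil3\log\log k/\gamma\rceil$. Let $X'$ count the complaints of $k-1$ buyers of whom $j$ are cheated, and let $Q$ be its law tilted by $e^{uX'}$. Then

$$\tilde F(j+1)-\tilde F(j)=(q-p)\,E[\tilde f(X'+1)-\tilde f(X')]\ge(\rho-1)\rho^j\,Q\big(h(X'+1)\le K'\big).$$

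Under $Q$, the variable $X'$ is a sum of independent Bernoulli variables with total mean $pk+kp(1-p)u+O(ku^2+j_1)$. By (7), $\log h(X'+1)$ has mean $(a'^2/2+o(1))\log k$ and variance $O(\log k)$. Chebyshev's inequality shows that the $Q$-probability above is $1-o(1)$. The same argument gives $\tilde F(0)=1-o(1)$. It follows that $\tilde F(j+1)\ge e^\gamma\tilde F(j)$ for $j\le j_1$.

By (7), $h(X)<2K$ implies $X\le pk+O(\sqrt{k\log k})$. For $j\ge\sqrt k\log k$, Hoeffding's inequality bounds the probability of this event by $e^{-\Omega(\log^2k)}$. So $K'(1-e^{-\Omega(\log^2k)})\le\tilde F(j)\le K'$ for these $j$.

The ratio $\tilde F(k)/\tilde F(0)=(1+o(1))K'$ is continuous in $K'$, so some choice of $K'$ makes it equal to $K$. Then $f=\tilde f/\tilde F(0)$ satisfies 1–3, where 2 uses that $F$ is non-decreasing and $e^{\gamma j_1}\ge\log^3k$. Property 4 follows from 1–3, because $\gamma\sqrt k\log k=O(\log^{3/2}k)$ and $\gamma\ge1/k$. □

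### 4.4 MONOTONE SANCTIONS

The optimal monotone design offers the seller a choice of two regimes. He normally cheats a small designated group. Their complaints identify this behavior and place him under a strict regime for everyone else. Occasionally he spares most of that group and cheats a block of about $\log n/\log L$ other buyers under a lenient regime.

**Proposition 8.** *If $B_0\le B=n^{o(1)}$, then*

$$W_{\rm mon}\sim w\log(1+c/w)\cdot z(\log n/\log L).$$

*Proof. Lower bound.* Since $m=O(\sqrt{\log n})$, inequality (5) gives $\bar k\ge(1-o(1))\log n/\log L$. Choose $S_0$ in the support with $Z+ws\le W$, where $Z=\Phi(S_0)$ and $s=|S_0|$. Choose $S_1$ in the support with size $\bar k$.

We apply Lemma 6 with $R=\emptyset$, $T=S_1$ and $z=z(\bar k)$. Its hypotheses hold because monotonicity gives $G(0)\le Z=O(z)$ and $G(x)\le\Phi(S_1)\le Z+c\bar k$. Since $S_0$ is a best response, $G(tz)\ge Z-cs+ctz$. With $t=\log(1+c/w)$ we obtain

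$$ctz\le(e^t-1)Z+cs+o(z)=\frac cw(Z+ws)+o(z).$$

Hence $W\ge(wt-o(1))z(\bar k)$, as required.

*Upper bound.* Fix $\varepsilon\in(0,1/10)$, and put $k=\lceil(1+\varepsilon)\log n/\log L\rceil$ and $\zeta=w/(c+w)$. Define

$$\gamma=\frac{1-\varepsilon}{z(k)},\quad \gamma'=\frac1{\varepsilon z(k)},\quad Z=\frac{\zeta c}\gamma,\quad Z'=\frac{2c}{\gamma'},\quad s=\left\lceil\frac{(\zeta-1-\log\zeta)/\gamma+Z'/c}{1-2\varepsilon}\right\rceil .$$

Thus $Z$, $Z'$ and $s$ are all $\Theta(z(k))$. Set aside a group $R$ of $s$ buyers. For large $n$ we can split the others into blocks $b$ of sizes $k_b\in\{k-1,k\}$.

Let $\mathcal R$ be the event $X_R\ge(p+\varepsilon(q-p))s$, and let $\alpha_r$ be its probability when $r$ members of $R$ are cheated. Then $\alpha_0\le e^{-\Omega(s)}$, and $\alpha_r\ge1-e^{-\Omega(s)}$ for $r\ge2\varepsilon s$. Put

$$K'=k^{1/\varepsilon^2},\qquad U=Z+\alpha_sZ'-cs,\qquad U'=\min_{0\le r\le s}(\alpha_rZ'K'-cr),\qquad K_b=\frac{U-U'+ck_b}{Z}.$$

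We have $-cs\le U'\le o(1)$, and the minimum is attained at some $r^*<2\varepsilon s$. Consequently $K_b\sim\gamma k/\zeta=k^{1/2+o(1)}$.

Apply Lemma 7 twice to each block. The choice $a=1-\varepsilon$, $K=K_b$ gives $f_b$ and $F_b$. The choice $a=1/\varepsilon$, $K=K'$ gives $f'_b$ and $F'_b$. Property 4 applies in both cases. Since $z(k_b)\le z(k)$, properties 2 and 4 hold with the rates $\gamma$ and $\gamma'$, respectively. Use the monotone sanction

$$\varphi=Z\prod_bf_b(X_b)+Z'\,\mathbf 1_{\mathcal R}\prod_bf_b'(X_b).$$

Suppose that the seller cheats $r$ members of $R$ and $j_b$ members of block $b$, and let $J=\sum_bj_b$. His net cost is

$$N=Z\prod_bF_b(j_b)+\alpha_rZ'\prod_bF'_b(j_b)-c(r+J).$$

It equals $U$ if he cheats exactly $R$. It also equals $U$ if he cheats one whole block and $r^*$ members of $R$. We show that $N\ge U$ in all cases.

*Case 1: $r\ge2\varepsilon s$.* By property 4, $\alpha_rZ'(\prod_bF_b'(j_b)-1)\ge\frac12Z'\gamma'J=cJ$. So $N\ge Z+\alpha_rZ'-cr$. This is at least $U$, because $Z'(\alpha_s-\alpha_r)=o(1)$.

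*Case 2: $r<2\varepsilon s$ and every $j_b<\sqrt k\log k$.* Let $\Psi(j)=\min\{e^{\gamma j},1+\gamma j/\zeta\}$. By property 2, $F_b(j_b)\ge\Psi(j_b)$. The function $\log\Psi$ is concave and vanishes at 0, so $\prod_b\Psi(j_b)\ge\Psi(J)$. Moreover,

$$Z\Psi(J)-cJ\ge\min\Big\{\min_{x\in\mathbb R}(Ze^{\gamma x}-cx),\;Z\Big\}=\frac c\gamma(1+\log\zeta).$$

Hence $N\ge\frac c\gamma(1+\log\zeta)-2\varepsilon cs$. By the choice of $s$, this is at least $Z+Z'-cs\ge U$.

*Case 3: some $j_b\ge\sqrt k\log k$.* Here $\gamma ZF_b(j_b)\ge c$. By property 4, dropping the cheats in all other blocks lowers the sanction by at least $c(J-j_b)$, so it does not increase $N$. If $j_b<k_b$, then raising $j_b$ to $k_b$ adds at most $(Z+Z')/(k-1)<c$ to the sanction by property 3, so it does not increase $N$ either. Thus $N\ge ZK_b-ck_b+U'=U$.

Let $\sigma$ choose $R$ with probability $1-1/k$. Otherwise let it choose the union of a uniformly random block and an independent, uniformly random $r^*$-subset of $R$. The loss is

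$$U+(c+w)m\le Z+Z'+ws+O(1)=\big(w\log(1+c/w)+O(\varepsilon)+o(1)\big)\,z(k).$$

It remains to pay the buyers. Each block is cheated with probability between $(1-\mu)/(2n)$ and $1/k$. For a buyer in a block, the event that all her block-mates complain multiplies the odds that she was cheated by at least $L^{k-2}\ge n^{1+\varepsilon}/L^2$. It therefore moves the probability from $o(1)$ to $1-o(1)$.

For a buyer $i\in R$ we compare two events. If the entire first block complains, then for the same reason $i\in S$ has conditional probability at most $2\varepsilon+o(1)$. If all of $R\setminus\{i\}$ complains, then $S=R$ has conditional probability $1-o(1)$, because every other set in the support of $\pi$ has likelihood smaller by a factor of at least $L^{s-1-2\varepsilon s}$. One of these two events moves $\Pr(i\in S)$ by at least $1/3$.

Lemma 1(b) now gives budget $B_0$, and letting $\varepsilon\to0$ finishes the proof. □

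### 4.5 MONOTONE SCORES

A feedback score cannot treat groups of buyers differently. We show that it then cannot make the seller indifferent between two moderate amounts of cheating that differ by more than one. He has to cheat in every batch.

**Proposition 9.** *If $B_0\le B=n^{o(1)}$, then $W_{\rm sc}\sim w\log n/\log L_\mu$.*

*Proof. Lower bound.* Let $s\le m$ be the smallest size of a set in the support. On the support, $\Phi(S)-c|S|$ is constant, so $Z:=\Phi(s)\le W=O(\log n)$. By symmetry there are best responses $S_0\subseteq S_1$ of sizes $s$ and $\bar k$.

Suppose first that $\bar k-s\ge\log^3n$, and put $z=z(\bar k-s)$, so that $Z=o(z)$. Lemma 6 applies with $R=S_0$ and $T=S_1\setminus S_0$, since $G(x)\le\Phi(\bar k)=Z+c|T|$. With $t=1$ it gives $Z+cz\le G(z)\le eZ+o(z)$, which is impossible. Hence both $\bar k$ and $\Phi(\bar k)$ are $O(\log^3n)$.

Let $D_j=\Phi(j+1)-\Phi(j)$, so that $D_s\ge c$. If $s\le j\le\bar k-2$ and $D_j\ge c$, then Lemma 4 gives

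$$\frac{D_{j+1}-D_j}{\Phi(j)}=\rho_j\rho_{j+1}-2\rho_j+1\ge\frac{c^2}{\Phi(\bar k)^2}-\frac{L^2}{n-j-1}>0.$$

If $\bar k\ge s+2$, induction yields $\Phi(\bar k)-\Phi(s)>c(\bar k-s)$, although both sizes are best responses. So $\bar k\le m+1$. Now (5) gives $mL^{m+1}\ge n^{1-o(1)}\max\{\mu,H^m\}$. Therefore $m\ge(1-o(1))\log n/\log L_\mu$, and $W\ge wm$.

*Upper bound.* Fix $\varepsilon>0$, and let $k=\lceil(1+\varepsilon)\log n/\log L_\mu\rceil$. Scale the unanimity rule so that $\Phi(j)=Z_1L^{j-k+1}$. Its best responses are the sets of size $k-1$ and $k$. Split the buyers into blocks of these sizes, and let the strategic seller cheat one uniformly random block. The loss is at most $Z_1+c+wk$.

Buyer $i$ is cheated with probability $o(1)$. Consider the event that all her block-mates complain and no one outside her block does. Given this event, the odds that she was cheated are at least

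$$\frac{1-\mu}n\cdot\frac{L^{k-2}}{\mu+H^{k-1}}\to\infty.$$

Apply Lemma 1(b) and let $\varepsilon\to0$. □

Since $\log(L/H)>\log L$, the commitment type increases this loss. Without it, the silence of all other blocks is evidence that buyer $i$'s block was the one cheated. With it, the same silence has an innocent explanation.

The payments in the last construction need to know who shares a block with whom. Our final proposition removes this possibility.

**Proposition 10.** *If $B_0\le B=n^{o(1)}$, then $W_{\rm ma}\sim c\,z(n)$.*

*Proof. Lower bound.* Choose $S_0$ in the support with $Z+ws\le W=O(z(n))$, where $Z=\Phi(S_0)$ and $s=|S_0|$. By Lemma 2, $\bar k\ge n^{1-o(1)}$.

We apply Lemma 6 with $R=S_0$, $T=[n]\setminus S_0$ and $z=z(|T|)\sim z(n)$. To check its hypothesis, note that monotonicity and (2) give $\Phi(j)\le\Phi(\bar k)(1+L^{j-\bar k})$ for all $j$, and that $\Phi(\bar k)\le Z+cn$. A binomial variable $J$ with mean $x$ satisfies $EL^J\le e^{(L-1)x}$. Thus, for $x=O(\sqrt{n\log n})$,

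$$G(x)\le(Z+cn)\big(1+L^{s-\bar k}e^{(L-1)x}\big)=O(n).$$

The lemma and the optimality of $S_0$ give $Z+ctz\le G(tz)\le e^tZ+o(z)$. Hence $W\ge Z\ge\big(t/(e^t-1)-o(1)\big)c\,z(n)$ for every fixed $t>0$. Let $t\to0$.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Apply Lemma 7 with $k=n$, $a=1-\varepsilon$ and $K=1+\gamma n=n^{1/2+o(1)}$, and let $\varphi=(c/\gamma)f(X)$. By properties 1 and 4, both $\emptyset$ and $[n]$ are best responses. With the seller strategy and the anonymous payments of Proposition 5, the loss is $c\,z(n)/(1-\varepsilon)+o(1)$. Let $\varepsilon\to0$. □

## 5 CONCLUSION

We have determined the asymptotic loss that paying for truthful feedback imposes on a sanctioning mechanism with binary effort and signals. The rule that is optimal under free honesty needs a budget per buyer that grows linearly with the batch. With a constant budget, the loss depends on two restrictions that are harmless when honesty is free, namely monotonicity and anonymity. Sanctions and feedback payments should therefore be designed together.

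Three limitations remain. First, as is usual in peer prediction, the truthful equilibrium is not the only one, and we select the seller's strategy among his best responses.

Second, our designs make large payments with small probability. This cannot be avoided. If all payments are at most $\bar\tau$, the first inequality in (4), together with $E|g-\bar g|\le2\Pr(i\in S)$, gives $\Pr(i\in S)\ge\Delta\nu^2/\bar\tau$. The loss is then at least $w\Delta\nu^2n/\bar\tau$.

Third, like the unanimity rule, the designs in Propositions 5, 8 and 9 use very large sanctions with very small probability, and so require a very patient seller. The design in Proposition 10 needs only sanctions of size $O(n)$. We leave open the optimal loss for a fixed discount factor and for more than two effort levels.
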